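# EXISTENCE OF OPTIMAL CONTROLS UNDER A ROUGH FORCE

Claude

*Autonomous unpublished manuscript*

Let $L(t,x,u)$ be a function of class $C^2$ on $E_1\times E_n\times E_n$, of superlinear growth in $u$ but not necessarily convex in $u$. Consider the functional

$$(1)\qquad C(x)=\int_I\,[\,L(t,x,x')+\xi(t)\cdot x\,]\,dt$$

on absolutely continuous curves with given end points. We show that there are arbitrarily small continuous "forces" $\xi$ for which $C$ has a minimum **for every such $L$ and all end points**. Almost every Brownian path has this property. There are such forces with any concave modulus of continuity weaker than the Lipschitz modulus, while no absolutely continuous force has the property.

The proof applies also to control systems which are of class $C^2$ in time and state, grow at most linearly in the state, and have a compact control set and no state constraints. In particular, there is one arbitrarily small $C^1$ matrix function $W$ such that every such system $z'=f(t,z,u)$ has closed attainable sets once $W(t)u$ is added to its right side.

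---

The existence theorems of Tonelli [17], Filippov [8], Cesari [4], and Stoddart [16] rest on a compactness condition and a convexity condition. Convexity cannot simply be omitted, as Bolza's integrand $(u^2-1)^2+x^2$ shows. Neustadt [14] dispensed with it for systems linear in the state, and Cellina and Colombo [3] for separated integrands concave in the state. Other special structures are treated by Raymond [15] and by Fusco, Marcellini, and Ornelas [9]. Coron, Deng, and Zhang [5] replace convexity by a Palais–Smale condition on the problem.

Existence can also be restored by perturbation. Zaslavski [19] proves existence for generic integrands. Domínguez Corella and Wachsmuth [6] obtain bang-bang minimizers for generic perturbations of affine problems. In these results the perturbation involves the control, and which perturbations succeed depends on the problem.

In this paper the perturbation is fixed before the problem is given. Moreover, the term $\int\xi\cdot x\,dt$ in (1) does not involve the control. It belongs to the class of continuous functionals in Theorem 2 of [16], so it does nothing to restore semicontinuity. We show that it nevertheless makes convexity unnecessary in Tonelli's theorem for $C^2$ integrands (Theorem 9). For continuous centered Gaussian forces with stationary increments and independent, identically distributed components, this happens exactly when the paths fail to be absolutely continuous (Theorem 11). For compact control sets, we obtain a nonlinear counterpart of Neustadt's theorem (Theorem 5) and an existence theorem with integral restraints (Theorem 6).

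All these results come from one inequality for extremal relaxed controls (Theorem 3), which requires no normality. We prove it by comparing a relaxed control with mixtures of its own translates in time. The nonlinearity of the system contributes areas enclosed by small paths, and the main step is to show that a one-sided bound for such areas implies a much better two-sided bound at a smaller scale.

This step can be regarded as a quantitative form of the conditions of Goh [11] and of Jacobson and Speyer [13] on a singular second variation. The alternative between a covering property and a multiplier is classical; see [1, Chapter 20] and [18]. The idea of letting one irregular path serve a whole class of equations appears, for questions of uniqueness, in Catellier and Gubinelli [2].

## 2. Definitions

Let $J$ be a compact interval and $w:J\to E_k$ a Lipschitz function. For a function $q$ on an interval $I=[t_0,t_1]$ and small $h>0$, write

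$$\Delta q(t)=q(t+h)-2q(t)+q(t-h),\qquad t\in I_h=[t_0+h,\,t_1-h].$$

Suppose that $w$ has no second derivative in $L_2(J)$, in the sense of distributions. Then $\|\Delta w\|_2/h^2\to\infty$ as $h\to0$, since otherwise a weak limit of $\Delta w/h^2$ would be such a derivative. Put $\phi_h=\Delta w/\|\Delta w\|_2$ on $J_h$, and $\phi_h=0$ elsewhere.

We call such a $w$ *rough* if

$$(2)\qquad \limsup_{h\to0}\int_J|e\cdot\phi_h|\,dt>0$$

for every bounded measurable $e:J\to E_k$ which is not almost everywhere zero. We call it *uniformly rough* if there is one sequence $h_j\to0$ along which the lower limit of the integral is positive for every such $e$. A bounded measurable $\xi$ is a *rough force*, or a *uniformly rough force*, if its primitive has the corresponding property. These properties are preserved under multiplication by nonzero constants. Examples are given in § 7.

If $w$ is rough, $I\subseteq J$, and $g$ is bounded and measurable, then

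$$(3)\qquad h^2+\Big|\int_{I_h}g\cdot\Delta w\,dt\Big|=o(\|\Delta w\|_2).$$

Indeed, $\int\chi\cdot\Delta w\,dt=\int\Delta\chi\cdot w\,dt=O(h^2)$ for smooth $\chi$ supported in the interior of $J$. Hence $\phi_h\to0$ weakly in $L_2$. The set $I\setminus I_h$ contributes only $O(h^{1/2})$ to $\int|\phi_h|\,dt$.

Let $U$ be a compact set in $E_m$. Let $F(t,w,z,u)$ map $E_1\times E_k\times E_d\times U$ to $E_d$, and be continuous together with its first and second derivatives in $(t,w,z)$. A *relaxed control* on $I\subseteq J$ is a measurable family $\mu_t$ of probability measures on $U$. It is *ordinary* if the $\mu_t$ are point masses. A signed measure written in place of $u$ always indicates integration with respect to that measure. The *response* to $\mu$ is the solution of

$$(4)\qquad z'=F(t,w(t),z,\mu_t),\qquad z(t_0)=z_0.$$

Let $\mathcal A$ be the set of end points $z(t_1)$ of responses to ordinary controls.

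Throughout §§ 3–5, we fix a relaxed control $\mu$ with response $z$ on $I$. Let the matrix $Y(t)$ satisfy $Y'=-YF_z(t,w,z,\mu_t)$, with $Y(t_1)$ the identity. With $F$ and its derivatives evaluated at $(t,w(t),z(t),u)$, put

$$\alpha(t,u)=YF,\qquad \beta(t,u)=YF_zY^{-1},\qquad v(t,u)=YF_w,\qquad \bar v(t)=v(t,\mu_t).$$

A *multiplier* is a row vector $P\ne0$ satisfying Pontryagin's condition

$$P\alpha(t,\mu_t)=\max_{u\in U}P\alpha(t,u)\quad\text{for almost every }t.$$

Let $\Pi$ be the orthogonal projection on a nonzero subspace $V$ of $E_d$. In §§ 3–5 we assume that

$$(5)\qquad \Pi z(t_1)\text{ is not an interior point of }\Pi\mathcal A\text{ relative to }V.$$

We shall use the following known facts.

**(A)** The relaxed controls form a weakly compact set, on which the response depends continuously. Suppose that relaxed controls $\mu^y$, with responses on $I$, depend on a parameter $y$ in a compact ball, continuously in the norm $\int_I\|\cdot\|\,dt$. Then there are ordinary controls whose end points depend continuously on $y$ and approximate those of the $\mu^y$ uniformly, as closely as we please [10, Chapters 3 and 4], [18].

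**(B)** Given $r$ integrable real functions on $I$, we can cut $I$ at no more than $r$ points and group the pieces into two sets, each carrying half of every integral (Hobby and Rice [12]).

**(C)** If $g(t,u)$ is a continuous vector function, there is a measurable $u(t)\in\operatorname{supp}\mu_t$ with $\int_Ig(t,u(t))\,dt=\int_Ig(t,\mu_t)\,dt$. This is a form of Lyapunov's convexity theorem; see [4, Chapter 16].

## 3. A separation theorem

In §§ 3–5, constants, including those implied by $O$, depend only on the system and on $(\mu,z)$. The norm of a path is the supremum norm.

Put $X=(\alpha,\beta)$. This function takes values in $E_{d+d^2}$, is bounded, and is Lipschitz in $t$ uniformly in $u$. Define a skew bilinear map with values in $E_d$ by

$$[(\alpha,\beta),(\tilde\alpha,\tilde\beta)]=\beta\tilde\alpha-\tilde\beta\alpha .$$

For a bounded measurable family $\theta_t$ of signed measures, put

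$$\zeta_\theta(t)=\int_{t_0}^tX(s,\theta_s)\,ds,\qquad Q(\theta)=\tfrac12\int_I[\zeta_\theta',\zeta_\theta]\,dt,\qquad D(\theta)=\int_I\alpha(t,\theta_t)\,dt+Q(\theta).$$

If $\mu+\theta$ is a relaxed control and $r=\|\zeta_\theta\|$ is small, its response $\tilde z$ exists on $I$, and

$$(6)\qquad \tilde z(t_1)-z(t_1)=D(\theta)+O(r^2).$$

To see this, write $\zeta_\theta=(A,B)$ and $y=Y(\tilde z-z)$. Then $y'=A'+B'y+O(|y|^2)$. Gronwall's inequality gives $y=O(r)$, so $(y-A)'=O(r)$. Integration by parts gives $\int B'(y-A)\,dt=O(r^2)$. Thus $y(t_1)=A(t_1)+\int B'A\,dt+O(r^2)$, and another integration by parts gives (6).

We now spread $\mu$ in time. Let $\eta_t=\mu_{t+h}-\mu_t$ on $[t_0,t_1-h]$, and $\eta_t=0$ elsewhere. Put

$$\sigma_t=\tfrac14(\eta_t-\eta_{t-h}),\qquad \nu=\mu+\sigma .$$

Then $\nu$ is a relaxed control, and

$$(7)\qquad \nu_t\ge\tfrac14\mu_{t-h}+\tfrac12\mu_t+\tfrac14\mu_{t+h},$$

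where terms with index outside $I$ are omitted. Since $X$ is Lipschitz in $t$, the integral defining $\zeta_\sigma$ telescopes up to an error $O(h)$. Hence $\|\zeta_\sigma\|=O(h)$.

Let $\Theta$ be the class of measurable families $\theta_t$ of signed measures with total mass zero and $|\theta_t|\le\nu_t$. It contains $\sigma$ and $\eta/4$. It is convex and symmetric, and is closed under concatenation in time. Let $\Theta_\rho$ consist of those $\theta\in\Theta$ with $\|\zeta_\theta\|\le2\rho$. Define

$$\Lambda(\theta)=\int_I\{\alpha(t,\theta_t)+[X(t,\theta_t),\zeta_\sigma(t)]\}\,dt .$$

Integration by parts gives

$$(8)\qquad D(\sigma+\theta)=D(\sigma)+\Lambda(\theta)+Q(\theta)+O(h\|\zeta_\theta\|).$$

**THEOREM 1.** *Assume (5). There are positive constants $c,M,\rho_0$ such that, whenever $0<h\le\rho\le\rho_0$, some unit vector $P\in V$ satisfies*

$$(9)\qquad P\Big\{D(\sigma)+c\Lambda(\theta)+cQ(\theta)+\rho\int_I\alpha(t,\kappa_t-\mu_t)\,dt\Big\}\le M\rho^2$$

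*for every $\theta\in\Theta_\rho$ and every relaxed control $\kappa$.*

*Proof.* Let $N=2d(d+1)$, and let $1/c$ be a power of two not less than $2N$. Suppose that there is no such $P$. Then the convex hull of the projections of the vectors in braces contains the ball of radius $M\rho^2$ about $0$ in $V$.

Apply Carathéodory's theorem to the points $\pm M\rho^2e_i$, where the $e_i$ form an orthonormal basis of $V$. We obtain pairs $(\theta^j,\kappa^j)$, $1\le j\le N$, and continuous functions $\lambda_j(y)\ge0$ with sum one, defined for $y\in V$ with $|y|\le M\rho^2/d$, such that

$$(10)\qquad y=\Pi\Big\{D(\sigma)+c\sum_j\lambda_j(y)\big(\Lambda(\theta^j)+Q(\theta^j)\big)+\rho\int_I\alpha(t,\kappa^y_t-\mu_t)\,dt\Big\}.$$

Here $\kappa^y=\sum\lambda_j(y)\kappa^j$.

By repeated use of (B), divide $I$ into $1/c$ sets, each carrying the fraction $c$ of every one of the integrals $\Lambda(\theta^j)$ and $Q(\theta^j)$. The total number of intervals used is bounded in terms of $d$. Assign two of the sets, $T_j^+$ and $T_j^-$, to each $j$, using no set twice.

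For $0\le\lambda\le1$, let

$$g^\pm(\lambda)=\tfrac12\big(\lambda\pm\sqrt{2\lambda-\lambda^2}\,\big).$$

Then $g^++g^-=(g^+)^2+(g^-)^2=\lambda$, and $|g^\pm|\le1$. Define $\theta^y_t=g^\pm(\lambda_j(y))\theta^j_t$ on $T_j^\pm$, and $\theta_t^y=0$ on the unassigned sets. Then $\theta^y\in\Theta$ and $\|\zeta_{\theta^y}\|=O(\rho)$. On each interval of $T_j^\pm$, the path $\zeta_{\theta^y}$ differs from $g^\pm\zeta_{\theta^j}$ by a constant which is $O(\rho)$. Consequently

$$\Lambda(\theta^y)+Q(\theta^y)=c\sum_j\lambda_j(y)\big(\Lambda(\theta^j)+Q(\theta^j)\big)+O(\rho^2).$$

Consider the relaxed controls

$$\mu^y=(1-\rho)(\nu+\theta^y)+\rho\kappa^y=\mu+\sigma+\theta^y+\tau,\qquad \tau=\rho(\kappa^y-\mu-\sigma-\theta^y).$$

Since $\zeta_\tau'=O(\rho)$, the terms of $Q(\sigma+\theta^y+\tau)$ which contain $\tau$ are $O(\rho^2)$, after integration by parts where necessary. Also

$$\int_I\alpha(t,\tau_t)\,dt=\rho\int_I\alpha(t,\kappa^y_t-\mu_t)\,dt+O(\rho^2).$$

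By (6), (8), and (10), the response $z^y$ satisfies

$$|\Pi z^y(t_1)-\Pi z(t_1)-y|\le C_1\rho^2,$$

where $C_1$ does not depend on $M$. By (A), the same inequality holds with $2C_1$ for a family of ordinary controls whose end points depend continuously on $y$.

Take $M=4dC_1$. Brouwer's theorem then shows that $\Pi\mathcal A$ contains the ball in $V$ of radius $2C_1\rho^2$ about $\Pi z(t_1)$. This contradicts (5).

## 4. An area theorem

Theorem 1 bounds $PQ$ from above only. The next theorem turns this into a bound on both sides, with a gain of the factor $h/\rho$.

**THEOREM 2.** *Let $P$ be a unit vector, $0<h\le\rho$, and $G\ge\rho^2$. Suppose that $PQ(\theta)\le G$ for every $\theta\in\Theta_\rho$.*

*(a) Let $\zeta$ be a Lipschitz path on a subinterval of $I$, with $\|\zeta\|=O(h)$ and $\zeta'=aX(t,\theta_t)+O(h)$, where $\theta\in\Theta$ and $|a|\le4$. Then*

$$P\int[\zeta',\zeta]\,dt=O(hG/\rho).$$

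*(b) For any $\theta,\tilde\theta\in\Theta$,*

$$P\int_{I_h}\int_{s-h}^s[X(s,\theta_s),X(t,\tilde\theta_t)]\,dt\,ds=O(hG/\rho).$$

*Proof.* Let $\Omega$ be the skew matrix defined by $y\cdot\Omega b=\frac12P[b,y]$. We first construct *symmetric* matrices $R(t)$ such that

$$(11)\qquad \sup|R|+\operatorname{Var}R\le CG/\rho^2,\qquad \int_I|(\Omega-R(t))X(t,\theta_t)|\,dt\le CG/\rho$$

for every $\theta\in\Theta$.

Let $K$ be the closed ball of radius $\rho$ about $0$ in $E_{d+d^2}$. For $y\in K$, define

$$S(t,y)=\sup\int_{t_0}^t\zeta\cdot\Omega\zeta'\,ds .$$

The supremum is over all paths $\zeta=y_0+\zeta_\theta$, with $y_0\in K$ and $\theta\in\Theta$, which stay in $K$ on $[t_0,t]$ and satisfy $\zeta(t)=y$.

A path may rest, so $S$ is nonnegative and nondecreasing in $t$. If we put $\theta=0$ after time $t$, then $\theta\in\Theta_\rho$, and the integral equals $PQ(\theta)+y_0\cdot\Omega\zeta_\theta(t)$. Hence $S\le CG$.

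The densities $d\theta_t/d\nu_t$ form a weak\* compact set in $L_\infty(dt\,d\nu_t)$. Their convergence implies uniform convergence of $\zeta_\theta$ and weak convergence of $\zeta_\theta'$. Thus $S(t,\cdot)$ is upper semicontinuous, and in particular measurable. Let $m(t)$ be its mean value over $K$. Then $m$ is nondecreasing and $0\le m\le CG$.

Fix $\theta\in\Theta$ and $t<t_1$. For small $\delta>0$, put

$$b=\zeta_\theta(t+\delta)-\zeta_\theta(t),\qquad S_\delta(y)=S(t+\delta,y)-S(t,y)\ge0 .$$

Let $|y|\le\rho/2$. We may continue a path from $y$ by means of $\theta$, or from $y+b$ by means of $-\theta$. This gives

$$S(t+\delta,y+b)\ge S(t,y)+y\cdot\Omega b-C\delta^2,$$

$$S(t+\delta,y)\ge S(t,y+b)-y\cdot\Omega b-C\delta^2 .$$

Therefore

$$(12)\qquad |S(t,y+b)-S(t,y)-y\cdot\Omega b|\le S_\delta(y)+S_\delta(y+b)+C\delta^2 .$$

Take a smooth $\chi$ supported in $|y|\le\rho/2$, with $\int\chi\,dy=1$ and $|\nabla^i\chi|\le C\rho^{-i}/\operatorname{vol}K$ for $i=1,2$. Put

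$$R(t)=\int S(t,y)\,\nabla^2\chi(y)\,dy .$$

This matrix is symmetric, $R(t_0)=0$, and $|R(t')-R(t)|\le C\rho^{-2}|m(t')-m(t)|$. The first part of (11) follows.

Multiply the expression inside the absolute value in (12) by $-\nabla\chi(y)$, and integrate. We obtain

$$|R(t)b-\Omega b|\le C\rho^{-1}\big(m(t+\delta)-m(t)\big)+o(\delta)\qquad(\delta\to0).$$

Hence $|(\Omega-R(t))X(t,\theta_t)|\le Cm'(t)/\rho$ almost everywhere. This proves the second part of (11).

For (a), write $\zeta\cdot\Omega\zeta'=\zeta\cdot R\zeta'+\zeta\cdot(\Omega-R)\zeta'$. Since $R$ is symmetric, integration by parts shows that the first term has integral $O(h^2G/\rho^2)$. By (11), the second has integral $O(hG/\rho+h^2+h^2G/\rho^2)$. All these quantities are $O(hG/\rho)$.

For (b), put $e=X(s,\theta_s)$ and $b=X(t,\tilde\theta_t)$. Since $\Omega$ is skew and $R$ is symmetric,

$$2e\cdot\Omega b=e\cdot(\Omega-R(t))b-b\cdot(\Omega-R(s))e+e\cdot(R(t)-R(s))b .$$

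By (11), the first two terms have double integral $O(hG/\rho)$. The last has double integral $O(h^2\operatorname{Var}R)=O(hG/\rho)$.

## 5. The fundamental inequality

The next theorem holds for every Lipschitz $w$. Its force lies in the position of the absolute values, which are inside the integral on the left and outside it on the right.

**THEOREM 3.** *Assume (5). For every sufficiently small $h$, there is a unit vector $P_h\in V$ such that*

$$(13)\qquad \int_{I_h}\int_U\big|P_h\big(v(t,u)-\bar v(t)\big)\Delta w(t)\big|\,\mu_t(du)\,dt\le C\Big(h^2+\Big|\int_{I_h}\bar v\,\Delta w\,dt\Big|\Big).$$

*Every limit point of $P_h$ as $h\to0$ is a multiplier.*

*Proof.* Let $\gamma=\zeta_\mu$. Taylor's formula and the differential equations for $z$ and $Y$ give

$$\alpha(t,u)-\alpha(s,u)=(t-s)YF_t+v(s,u)\big(w(t)-w(s)\big)+[X(s,u),\gamma(t)-\gamma(s)]+O(|t-s|^2),$$

where $YF_t$ is evaluated at time $s$. With $\Delta$ acting on the first argument of $\alpha$, it follows that

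$$(14)\qquad \Delta\alpha(s,u)=v(s,u)\Delta w(s)+[X(s,u),\Delta\gamma(s)]+O(h^2).$$

Take $\rho\ge h$, to be fixed below, and take $P$ from Theorem 1. Put

$$G=\rho^2+c^{-1}\big(M\rho^2-PD(\sigma)\big).$$

By (9) with $\kappa=\mu$, we have $G\ge\rho^2$ and

$$(15)\qquad P\Lambda(\theta)+PQ(\theta)\le G\qquad(\theta\in\Theta_\rho).$$

Averaging (15) for $\theta$ and $-\theta$ gives $PQ(\theta)\le G$. Thus Theorem 2 applies.

We first estimate $G$. A change of variable and (14) give

$$\int_I\alpha(t,\sigma_t)\,dt=\tfrac14\int_{I_h}\Delta\alpha(s,\mu_s)\,ds+O(h^2)=\tfrac14\int_{I_h}\{\bar v\,\Delta w+[\gamma',\Delta\gamma]\}\,ds+O(h^2).$$

Put $q(s)=\gamma(s+h)-\gamma(s)$ on $[t_0,t_1-h]$. Then

$$(16)\qquad q=O(h),\qquad q'(s)=X(s,\eta_s)+O(h),\qquad \Delta\gamma(s)=q(s)-q(s-h).$$

Another change of variable gives

$$\int_{I_h}[\gamma',\Delta\gamma]\,ds=-\int_{t_0}^{t_1-h}[q',q]\,ds+O(h^2).$$

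Apply Theorem 2(a) to $q$ and to $\zeta_\sigma$. We find that

$$PD(\sigma)=\tfrac14P\int_{I_h}\bar v\,\Delta w\,ds+O(hG/\rho),$$

and so

$$G\le C\rho^2+C\Big|\int_{I_h}\bar v\,\Delta w\,ds\Big|+C\,\frac h\rho\,G .$$

Here $C$ is independent of $h$ and $\rho$. We take $\rho$ to be a large fixed multiple of $h$, and absorb the last term. Then

$$(17)\qquad G\le C\Big(h^2+\Big|\int_{I_h}\bar v\,\Delta w\,ds\Big|\Big).$$

Next let $\pi_s$ be a measurable family of signed measures with mass zero, such that $|\pi_s|\le\mu_s/4$ on $I_h$ and $\pi_s=0$ elsewhere. Put

$$\theta_t=\pi_{t+h}-2\pi_t+\pi_{t-h}.$$

By (7), both $\pi$ and $\theta$ belong to $\Theta$. As with $\sigma$, we have $\|\zeta_\theta\|=O(h)$ uniformly in $\pi$. Hence $\theta\in\Theta_\rho$ if the ratio $\rho/h$ was taken large enough.

Theorem 2(a) shows that $PQ(\sigma)$ and $PQ(\sigma+\theta)$ are $O(G)$. By (8) and (15), therefore,

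$$P\int_I\alpha(t,\theta_t)\,dt\le CG .$$

On the other hand, (14) gives

$$\int_I\alpha(t,\theta_t)\,dt=\int_{I_h}v(s,\pi_s)\Delta w(s)\,ds+\int_{I_h}[X(s,\pi_s),\Delta\gamma(s)]\,ds+O(h^2).$$

By (16), $\Delta\gamma(s)=\int_{s-h}^sX(t,\eta_t)\,dt+O(h^2)$. Theorem 2(b) thus shows that the second integral on the right, multiplied by $P$, is $O(G)$. Consequently

$$(18)\qquad P\int_{I_h}v(s,\pi_s)\Delta w(s)\,ds\le CG .$$

Let $g(s,u)$ be the sign of $P(v(s,u)-\bar v(s))\Delta w(s)$, and choose

$$\pi_s=\tfrac18\big(g(s,\cdot)-g(s,\mu_s)\big)\mu_s .$$

Then (17) and (18) give (13), with $P_h=P$.

Finally, $\|\Delta w\|_1=o(h)$, because translation is continuous on $w'\in L_1$. Hence $G=o(h)$ by (17). From (9) with $\theta=0$,

$$P_h\int_I\alpha(t,\kappa_t-\mu_t)\,dt\le cG/\rho\to0$$

for every relaxed control $\kappa$. Every limit point of $P_h$ is therefore a multiplier.

**THEOREM 4.** *Assume (5).*

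*(a) If $w$ is uniformly rough, there is a multiplier $P\in V$ such that $Pv(t,\cdot)$ is constant on $\operatorname{supp}\mu_t$ for almost every $t$.*

*(b) Let $w$ be rough, and suppose that $v(t,u)=a\,g(t,u)^{T}$, with $a\in E_d$ fixed and $g(t,u)\in E_k$. Then either $g(t,\cdot)$ is constant on $\operatorname{supp}\mu_t$ for almost every $t$, or there is a multiplier $P\in V$ with $Pa=0$.*

*Proof.* Let $g:I\times U\to E_k$ be continuous, and nonconstant on $\operatorname{supp}\mu_t$ for a set of $t$ of positive measure. Put $\tilde g=g-g(t,\mu_t)$. For a suitable component $\tilde g_i$, the function

$$e(t)=\int_U\tilde g\,\operatorname{sgn}\tilde g_i\,d\mu_t,$$

extended by zero outside $I$, is not almost everywhere zero. It satisfies

$$(19)\qquad |e\cdot\phi_h|\le\int_U|\tilde g\cdot\phi_h|\,d\mu_t .$$

For (a), take the sequence $h_j$ in the definition of uniform roughness, and pass to a subsequence along which $P_{h_j}\to P$. Let $g=Pv$. Divide (13) by $\|\Delta w\|_2$ and use (3). The integral of the right side of (19) then tends to zero along this subsequence. By uniform roughness, $g$ must be constant on almost all the supports.

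For (b), suppose that the first alternative fails. By (2), we can choose $h_j\to0$ so that $\int|e\cdot\phi_{h_j}|\,dt$ stays away from zero. Then (3), (13), and (19) give $P_{h_j}a\to0$. Any limit point of $P_{h_j}$ is the required multiplier.

## 6. The existence theorems

Call a function of $(t,x,u)$, with $u$ in the compact set $U$, *regular* if it is continuous together with its first and second derivatives in $(t,x)$. No convexity is assumed in this section.

**THEOREM 5.** *Let $W$ be a uniformly rough function on $J$ whose values are $d\times m$ matrices. Let $f$ be regular, with $|f(t,z,u)|\le K(1+|z|)$. For the system*

$$z'=f(t,z,u)+W(t)u,\qquad u\in U,$$

*ordinary and relaxed controls have the same attainable set, on every interval in $J$ and from every initial point.*

*Consequently, let the boundary values $(t_0,z(t_0),t_1,z(t_1))$ be restricted to a closed set on which $z(t_0)$ is bounded. If this restriction can be met, every lower semicontinuous function of the boundary values has a minimum among ordinary controls.*

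*Proof.* Consider a relaxed control $\mu$, and take $V=E_d$. If (5) fails, its end point belongs to $\mathcal A$. Otherwise Theorem 4(a) applies. Here $Pv(t,u)$ is the tensor product of $PY(t)\ne0$ with $u$, which determines $u$. Hence $\mu$ is itself ordinary.

The second assertion follows because the admissible boundary values of relaxed responses form a compact set.

If $f$ is affine in $u$, we may take $U$ to be the set of vertices of a cube. Theorem 5 is then a bang-bang principle for controls in that cube.

By Theorem 7 below, $W$ can be arbitrarily small, with $W'$ Hölder continuous of every exponent less than one. For $d\ge2$, no $W$ of class $C^2$ will serve, since $f$ could then contain the term $-W(t)u$.

We next leave the system unchanged, and add forces to the integrals only. Let $f,g_0,\dots,g_l$ be regular, with $|f|\le K(1+|x|)$. Fix $I\subseteq J$ and $x(t_0)\in E_n$, and consider

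$$x'=f(t,x,u),\qquad C_i=\int_I[\,g_i(t,x,u)+\xi_i(t)\cdot x\,]\,dt,\qquad 0\le i\le l .$$

Put $w_i(t)=\int_{t_1}^t\xi_i\,ds$, and adjoin coordinates $y_i$ with

$$(20)\qquad y_i'=g_i-w_i\cdot f,\qquad y_i(t_0)=0.$$

By integration by parts, $C_i$ differs from $y_i(t_1)$ by a constant. Multipliers will refer to this enlarged system, and $P_i$ will denote the component belonging to $y_i$.

**THEOREM 6.** *(a) Suppose that $(\xi_0,\dots,\xi_l)$ is a uniformly rough force, or that $l=0$ and $\xi_0$ is a rough force. Then every value of $(C_0,\dots,C_l)$ given by a relaxed control is given by an ordinary control. In particular, with $x(t_1)$ free, $C_0$ has a minimum under any consistent system of restraints $C_i\le c_i$ or $C_i=c_i$.*

*(b) Suppose that $\xi_0$ is a rough force and $\xi_1=\dots=\xi_l=0$. Restrict $(x(t_1),C_1,\dots,C_l)$ to a closed set. If a relaxed control minimizes $C_0$ and has no multiplier with $P_0=0$, then some ordinary control has the same response $x$ and the same integrals $C_i$, and so is optimal.*

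*Proof.* The right side of the enlarged system does not depend on the $y_i$. Hence $Y(t)$ fixes their coordinate vectors, and the part of $Pv$ belonging to $w_i$ is $-P_if$.

In (a), let $V$ be the space of the coordinates $y_i$. If (5) fails, there is nothing to prove. If it holds, Theorem 4 shows that $f(t,x(t),\cdot)$ is constant on $\operatorname{supp}\mu_t$ almost everywhere, because a nonzero $P\in V$ has some $P_i\ne0$.

In (b), let $w=w_0$ and let $V$ be the whole space. Minimality implies (5), and Theorem 4(b) gives the same conclusion.

In either case, every measurable selection from $\operatorname{supp}\mu_t$ has the response $x$. By (C), we can choose a selection which also preserves all the $C_i$. The last assertion of (a) follows by compactness of the relaxed controls.

## 7. Examples of rough forces

**THEOREM 7.** *Let $\omega$ be continuous, increasing, and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\to0$. In every dimension $k$, there are arbitrarily small uniformly rough forces satisfying $|\xi(t)-\xi(s)|\le\omega(|t-s|)$.*

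*Proof.* Let $H(s)=(\sin\pi s,\sin3\pi s,\dots,\sin(2k-1)\pi s)$, so that $H(s\pm1)=-H(s)$. Put $b_j=2^{-j}\omega(h_j)$, where $h_j$ decreases to zero so rapidly that

$$b_j/h_j\ge j\Big(1+\sum_{i<j}b_i/h_i\Big),\qquad b_{j+1}h_{j+1}\le2^{-j}b_jh_j .$$

Let $w(t)=\sum b_jh_jH(t/h_j)$ and $\xi=w'$. By concavity, $\omega(h_j)\min(1,\delta/h_j)\le\omega(\delta)$. Hence $\xi$ has modulus of continuity $C\omega$, and a small multiple of $\xi$ has modulus $\omega$.

For $h=h_j$, we have

$$\Delta w(t)=-4b_jh_j\big(H(t/h_j)+o(1)\big)$$

uniformly in $t$. Thus $\|\Delta w\|_2/h_j^2\to\infty$, and $w''$ is not in $L_2$. For bounded measurable $e$, approximation by step functions gives

$$\int_J|e(t)\cdot H(t/h_j)|\,dt\to\tfrac12\int_J\int_0^2|e(t)\cdot H(s)|\,ds\,dt .$$

The components of $H$ are linearly independent, so this limit is positive unless $e=0$ almost everywhere.

By a *Gaussian force* we mean a process with continuous paths whose components are independent copies of a centered Gaussian process on $E_1$ with stationary increments.

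**THEOREM 8.** *A Gaussian force is either almost surely absolutely continuous on $J$, or almost surely a rough force on $J$. Brownian motion, and fractional Brownian motion of any index in $(0,1)$, are almost surely uniformly rough forces.*

*Proof.* Let $w$ be a primitive of $\xi$, and let $a(h)^2$ be the variance of a component of $\Delta w(t)$. If $\liminf a(h)/h^2<\infty$, Fatou's lemma gives $\liminf\|\Delta w\|_2/h^2<\infty$ almost surely. Then $\xi$ is absolutely continuous.

Suppose instead that $a(h)/h^2\to\infty$. Put $\psi_h=\Delta w/a(h)$ on $J_h$, and $\psi_h=0$ elsewhere. For $t\in J_h$, the vector $\psi_h(t)$ is standard Gaussian. Let $\varrho$ be the spectral measure of the generalized derivative of a component of $\xi$. Corresponding components of $\psi_h(t)$ and $\psi_{h'}(t)$ have correlation $\int k_hk_{h'}\,d\varrho$, where

$$k_h(\lambda)=\frac{4\sin^2(\lambda h/2)}{\lambda^2a(h)} .$$

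The $k_h$ are unit vectors in $L_2(\varrho)$ which tend to zero pointwise, hence weakly. Choose $h_j\to0$ so that the correlation for $h_i,h_j$ is at most $2^{-j}$ when $i<j$.

For standard Gaussian variables with correlation $r$, the Hermite expansion gives $|\operatorname{Cov}(g(Z_1),g(Z_2))|\le|r|\operatorname{Var}g(Z_1)$. Thus, for fixed $e\in E_k$ and fixed $t$ interior to $J$, the mean $N^{-1}\sum_{j\le N}|e\cdot\psi_{h_j}(t)|$ has variance $O(1/N)$. As $N$ runs through the squares, it converges almost surely to $(2/\pi)^{1/2}|e|$.

By Fubini's theorem, almost surely this convergence holds for almost every $t$ and all rational $e$. It then holds for all $e$, since the means are seminorms in $e$. Two applications of Fatou's lemma now show that, almost surely, along the squares,

$$\liminf\frac1N\sum_{j\le N}\int_J|e\cdot\psi_{h_j}|\,dt\ge(2/\pi)^{1/2}\int_J|e|\,dt$$

for every bounded measurable function $e$, while

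$$\liminf\frac1N\sum_{j\le N}\|\psi_{h_j}\|_2<\infty .$$

The first relation excludes $w''\in L_2$, which would give $\|\psi_{h_j}\|_2\to0$. Together the two relations exclude $\int|e\cdot\psi_{h_j}|\,dt=o(\|\psi_{h_j}\|_2)$ for nonzero $e$. This proves (2).

For fractional Brownian motion of index $\vartheta$, $a(h)$ is a constant multiple of $h^{1+\vartheta}$. The correlation of corresponding components of $\psi_h(t)$ and $\psi_h(s)$ is a function of $(t-s)/h$ which vanishes at infinity. By the covariance inequality, we have in probability

$$\|\psi_h\|_2^2\to k|J|,\qquad \int_T|e\cdot\psi_h|\,dt\to(2/\pi)^{1/2}|e|\,|T|$$

for each vector $e$ and each interval $T\subseteq J$. Along a suitable sequence, these limits hold almost surely for all rational $e$ and all $T$ with rational ends. Density of step functions in $L_2$ then gives uniform roughness.

## 8. Classical problems

We now return to (1), where the control $x'$ is unrestricted. No growth condition is placed on the derivatives of $L$.

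**THEOREM 9.** *Let $\xi:J\to E_n$ be a rough force. Let $L$ be of class $C^2$, with $L(t,x,u)\ge\psi(u)$, where $\psi$ is bounded below and $\psi(u)/|u|\to\infty$ as $|u|\to\infty$. Then, for every compact interval $I\subseteq J$ and all end points, the functional (1) has a minimum among absolutely continuous curves.*

*Proof.* By decreasing $\psi$, we may suppose it smooth. Let $w$ be a primitive of $\xi$. Up to a constant, (1) is the integral of $L-w\cdot u$, and we use this integral as the cost.

Apply Tonelli's theorem to the convex envelope of the integrand in $u$, and then use Carathéodory's theorem and measurable selection [7, Chapter IX]. This gives an admissible curve $x^*$ and probability measures $\mu_t^*$ on $E_n$ with mean $x^{*\prime}(t)$, whose relaxed cost does not exceed the infimum of the ordinary costs.

Let $\tau<t_1$ be a point at which $x^*$ is differentiable. We claim that, for all small $\delta$, there is an ordinary curve on $T=[\tau,\tau+\delta]$ with the same end points as $x^*$, whose cost does not exceed that of $(\mu^*,x^*)$ on $T$.

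Choose a smooth $\chi$, with $0\le\chi\le1$, equal to one for $|u|\le1$ and to zero for $|u|\ge2$. Put

$$L_r=\chi(u/r)L+(1-\chi(u/r))\psi .$$

Then $\psi\le L_r\le L$. For $r'>r$, minimize the integral of $L_r-w\cdot u$ on $T$, with the given end points, over relaxed controls on the ball $|u|\le r'$. In what follows $\delta\le1$ is small, and the constants $K_i$ are independent of $r$, $r'$, and $\delta$.

The chord joining the end points has slope at most $K_1$. If $r>K_1$, comparison with this chord and the growth of $\psi$ show that the mean of $|u|$ over $T$ is at most $K_2$ for every minimizer. In particular, the minimizers stay in a fixed compact set. Take $r>K_2$ also.

A multiplier with $P_0=0$ would have a constant nonzero adjoint vector and would force $|u|=r'$ almost everywhere, which is impossible. By Theorem 6(b), there is therefore an ordinary minimizer $(u,x)$.

For the same reason, Pontryagin's principle holds for $(u,x)$ in normal form. Thus there is $p$ with $p'=\partial_xL_r$ such that $u(t)$ maximizes $(p+w)\cdot u-L_r(t,x,u)$ on $|u|\le r'$. On a set of positive measure we have $|u(t)|\le K_2$. There $p+w=L_u$, so $|p|\le K_3$.

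Since $L_r$ is independent of $x$ for $|u|\ge2r$, we have $|p'|\le K(r)$, with $K(r)$ independent of $r'$ and $\delta$. If $\delta K(r)\le1$, then $|p|\le K_3+1$ throughout $T$. Comparison with the control value $0$ now gives

$$\psi(u(t))\le L(t,x,0)+(p+w)\cdot u(t),$$

and hence $|u(t)|\le K_4$.

Fix $r$ larger than $K_1$, $K_2$, and $K_4$, and then take $\delta$ small. For every $r'>r$, the ordinary minimizer has $|u|\le r$, so $L_r=L$ along it. In particular, the minimum value is independent of $r'$.

To compare this value with the cost of $\mu^*$, move to $0$ the mass of $\mu_t^*$ lying outside $|u|\le r'$. The resulting error in the end point has a size $\varepsilon$ which tends to zero as $r'\to\infty$. Correct it by mixing in, with weight $\varepsilon$, a constant control; this control is bounded independently of $r'$.

The $L_r$-costs of these competitors converge to that of $\mu^*$. Indeed, $L_r-\psi$ is bounded and uniformly continuous for $(t,x)$ near the curve, and $\psi$ and $|u|$ are integrable for $\mu^*$. Since $L_r\le L$, the claim follows.

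By Vitali's theorem, countably many disjoint intervals of the kind just considered cover almost all of $I$. On each of them, let $u$ be the derivative of the curve supplied by the claim. The sum of their costs does not exceed the relaxed cost of $(\mu^*,x^*)$, so $u$ is integrable by the growth of $\psi$.

The functions $u$ and $x^{*\prime}$ have equal integrals on each interval. Hence the primitive of $u$ starting at $x^*(t_0)$ agrees with all the local curves, and ends at $x^*(t_1)$. It is the required minimizer.

The modulus of continuity allowed by Theorem 7 cannot be improved.

**THEOREM 10.** *If $\xi$ is absolutely continuous on $I$, there are a polynomial $L$ satisfying the hypotheses of Theorem 9, and end points, for which (1) has no minimum.*

*Proof.* Let $n=1$; in higher dimensions, add $u_2^2+\dots+u_n^2$ to the integrand. Take

$$L=(u^2-c^2)^2+\tfrac12x^2,\qquad c\,|I|>\int_I|\xi'|\,dt,$$

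and require $x=-\xi$ at both ends of $I$.

Suppose that $x$ is a minimizer. The Euler and Weierstrass conditions give $p$ with $p'=x+\xi$ such that $x'$ maximizes $pu-(u^2-c^2)^2$. Thus $x'\operatorname{sgn}p\ge c$ where $p\ne0$, and $|x'|=c$ where $p=0$.

Since $p'$ vanishes at both ends, $\int_Ip''g(p)\,dt\le0$ for every smooth increasing $g$. Let $g$ tend boundedly to the sign function. As $p''=x'+\xi'$, we obtain

$$\int_{\{p\ne0\}}(c-|\xi'|)\,dt\le0 .$$

Almost everywhere on $\{p=0\}$ we have $p''=0$, and so $|\xi'|=c$. Hence $c|I|\le\int_I|\xi'|\,dt$, a contradiction.

We have not characterized all deterministic forces for which the conclusion of Theorem 9 holds. For Gaussian forces, Theorems 8, 9, and 10 give a complete answer.

**THEOREM 11.** *Let $\xi$ be a Gaussian force in the sense of § 7. Exactly one of the following holds.*

*(a) Almost surely, $\xi$ is absolutely continuous on $J$, and (1) has no minimum for some end points and some polynomial $L$ of superlinear growth.*

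*(b) Almost surely, $\xi$ is absolutely continuous on no subinterval of $J$, and (1) has a minimum simultaneously for all $L$ as in Theorem 9, all compact intervals $I\subseteq J$, and all end points.*

*Brownian motion falls under (b).*
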